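# Exact Learning Curves of Wide ReLU Networks on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perera et al. (2026) give an exact equivalent $Jn^{-2/d}$ for the representation gap of a generative model trained on $n$ points from a $d$-dimensional manifold. For supervised prediction they obtain only an upper bound. We derive the exact equivalent for infinitely wide ReLU networks of any depth, trained by gradient flow on noiseless data from any closed manifold. With standard initialization and a smooth target, the generalization error is equivalent to $\frac{\ell}{3\pi}J_d\,n^{-3/d}\int p^{1-3/d}$, where $\ell$ is the depth and $p$ is the data density. The constant $J_d$ depends only on $d$, equals $16/5$ for $d=1$, and tends to $e^{3/2}/(2\pi^2)$. We also obtain exact laws for the representation gap, finite training times, invariant networks, class labels and ReLU teachers. The proofs show that, near a test point, training converges to a universal interpolation rule on a Poisson process.

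## 1 Introduction

The test error of a neural network often decays as a power of the dataset size, and the exponent is commonly attributed to the dimension of the data manifold (Sharma and Kaplan, 2022; Bahri et al., 2024). An exponent alone does not predict an error. That requires an asymptotic equivalent, with a prefactor expressed in terms of the data and the model.

Perera et al. (2026) obtain such equivalents for generative models whose outputs are the orbits of the training points under a symmetry group. Their representation gap is then a nearest-neighbor distance. In supervised prediction they give the bound $O(n^{-2/d})$ for Lipschitz models and leave the exact asymptotics open. The difficulty is that the prediction of a trained network depends on every example, through the inverse of an ill-conditioned random matrix.

We solve this problem in the infinite-width (neural tangent) regime. Our contributions are the following.

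**We prove that trained wide networks are locally universal.** At the scale of the distance between examples, training converges to a random interpolation rule that depends only on the dimension.

**We derive exact learning curves.** They cover the generalization error, the representation gap, finite training times, and targets with jumps or kinks.

**We determine the effect of symmetry.** Averaging the network over a $k$-dimensional group changes the exponent from $3/d$ to $(3+k)/(d-k)$. The dimension of the quotient therefore does not determine the exponent.

**We evaluate the prefactor in high dimension.** As $d\to\infty$, the prefactor of optimal datasets is within a factor $1+o(1)$ of that of i.i.d. sampling from an explicit density.

## 2 Related work

**Scaling exponents.** A piecewise-linear heuristic suggests the exponent $4/d$ (Sharma and Kaplan, 2022; Bahri et al., 2024). Spigler et al. (2020) compute the exponent of kernel interpolation for Gaussian targets sampled on a lattice. Their formula predicts our exponents $3/d$ and $2+2/d$, and the latter reflects the doubling of rates found by Schaback (1999). Li et al. (2023) prove rates for kernel ridge regression up to constants. Chen et al. (2024) show, with noisy labels, that random initialization limits the rate of wide networks.

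**Exact prefactors.** Constants are classical in dimension one (Ritter, 2000) and on lattices (Stein, 1999). Closest to our work, Velikanov and Yarotsky (2021) use the diagonal singularities of the network kernels to derive loss asymptotics in training time, with infinite data. To our knowledge, no exact equivalent was known for these networks on random data in a fixed dimension $d\ge2$.

**Spectral predictions.** Sollich and Halees (2002) and Bordelon et al. (2020) approximate learning curves from kernel eigenvalues. Such formulas are proved under concentration assumptions on the eigenfunctions (Misiakiewicz and Saeed, 2024). Section 3 shows that they can give the wrong prefactor in our setting.

**Locality and point processes.** The weak influence of distant data is called screening (Stein, 2002). Hangelbroek et al. (2010) prove it by energy estimates for differential operators and evenly spread points. We need it for nonlocal operators and random points, and we borrow the idea of a random minimal scale from stochastic homogenization (Armstrong and Smart, 2016). The passage from local Poisson limits to laws of large numbers follows Penrose and Yukich (2013).

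## 3 An illustrative example

We begin with an informal computation on a closed curve. The tangent kernel has a singularity proportional to $-|x-x'|$, so training acts at small scales like linear interpolation. The covariance of the initial network $f_0$ has the singularity $\frac{\ell}{3\pi}|x-x'|^3$, so $f_0''$ resembles white noise of intensity $12\cdot\frac{\ell}{3\pi}$.

Rescale so that the data have unit density and the test point is $0$. Its neighbors are at $-A$ and $B$, where $A,B$ are independent standard exponentials. Linear interpolation of a function $g$ has error $-\int Ug''$ at $0$, where $U$ is the tent on $[-A,B]$ with peak $U(0)=AB/(A+B)$. The roughness of $f_0$ dominates any smooth target, and gives the constant
$$J_1=12\,\mathbb E\int U^2=4\,\mathbb E\frac{A^2B^2}{A+B}=\frac{16}{5}.$$

For comparison, on a uniformly sampled circle the formula of Bordelon et al. (2020) leaves a fraction $\xi^2/(4+\xi^2)$ of frequency $\xi$ unlearned, and inflates the error by a factor $2$. It predicts the constant $\frac{2}{2\pi}\int12(4+\xi^2)^{-2}d\xi=3/4$.

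The tent has an analogue in every dimension. On $\mathbb R^m$, write $[V,V']_r=(2\pi)^{-m}\int|\xi|^{2r}\hat V\overline{\hat V'}$ and $[V]_r^2=[V,V]_r$.

**Definition 1 (Poisson Green function).** Let $s\ge(m+1)/2$, and let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^m$. We denote by $U$ the function in $H^s(\mathbb R^m)$ that vanishes on $\Pi$ and satisfies $[U,V]_s=\overline{V(0)}$ for all $V\in H^s(\mathbb R^m)$ vanishing on $\Pi$.

Proposition 2 shows that $U$ exists, is unique and is integrable, almost surely.

**Theorem 1 (Exact learning curves, informal statement).** *See Theorems 2–4. The generalization error satisfies $\mathcal E_n\sim Cn^{-\gamma}$ in probability. The prefactor $C$ is given by moments of $U$ and explicit integrals, and the exponent is as follows.*

| Target | Network | $\gamma$ |
|---|---|---|
| smooth | standard initialization | $3/d$ |
| smooth | zero initial output | $2+2/d$ |
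| smooth, invariant | standard, averaged over a $k$-dimensional group | $(3+k)/(d-k)$ |
| kinks (ReLU teacher) | either initialization | $3/d$ |
| jumps (class labels) | either initialization | $1/d$ |

## 4 Theoretical results

### 4.1 Preliminaries

Let $\Omega$ be a smooth, compact, connected $d$-dimensional submanifold, without boundary, of the unit sphere of $\mathbb R^D$. We assume that it contains no antipodal pair. Any closed connected submanifold of a Euclidean space takes this form after appending a constant coordinate and normalizing.

The inputs $X=\{x_1,\dots,x_n\}$ are i.i.d. with density $q$, and the labels are $y(x_i)\in\mathbb R$. Test points have density $p$. Both densities are continuous and positive, and the usual case is $q=p$.

The model is a fully connected ReLU network with $\ell\ge1$ hidden layers and no biases. Put $\theta_0=\arccos(x\cdot x')$, $K_0=\cos\theta_0$, and
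$$\cos\theta_{j+1}=\cos\theta_j+\frac{\sin\theta_j-\theta_j\cos\theta_j}{\pi},\qquad K_{j+1}=\Big(1-\frac{\theta_j}{\pi}\Big)K_j+\cos\theta_{j+1}.\tag{1}$$
Let $K=K_\ell$ and $T=\cos\theta_\ell$. At infinite width, gradient flow on the square loss becomes
$$\partial_tf_t(x)=-\frac1n\sum_iK(x,x_i)\big(f_t(x_i)-y(x_i)\big),\tag{2}$$
where $f_0$ is a centered Gaussian field with covariance $\sigma^2T$, independent of $X$ (Jacot et al., 2018; Lee et al., 2019). We take (2) as the definition of the model. Standard initialization is $\sigma=1$, and subtracting the initial output gives $\sigma=0$.

We study $\mathcal E_n(t)=\int_\Omega(f_t-y)^2p$, the final error $\mathcal E_n=\mathcal E_n(\infty)$, and the representation gap of Perera et al. (2026),
$$\mathcal R_n=\int_\Omega\inf_{x'\in\Omega}\big[\operatorname{dist}(x,x')^2+(y(x)-f_\infty(x'))^2\big]\,p(x)\,dx .$$
Set
$$s=\frac{d+1}2,\qquad c_d=2^d\pi^{(d-1)/2}\Gamma(s),\qquad a=\frac{c_d\,\ell(\ell+1)}{2\pi},\qquad J_{d,m}=3(d+1)c_d\,\mathbb E[U]_{s-1}^2,$$
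where $U$ is taken on $\mathbb R^m$, and write $J_d=J_{d,d}$. All limits in Theorems 2–4 hold in $L^1(\mathbb P)$, hence in probability. All the universal constants in them are finite and positive.

### 4.2 Learning curves for smooth targets

**Theorem 2 (Smooth targets).** *See Proposition 3. Let $y\in C^\infty(\Omega)$.*

*(a) The fully trained network satisfies*
$$n^{3/d}\mathcal E_n\to\frac{\sigma^2\ell}{3\pi}J_d\int_\Omega p\,q^{-3/d},\qquad n^{3/d}\mathcal R_n\to\frac{\sigma^2\ell}{3\pi}J_d\int_\Omega\frac{p\,q^{-3/d}}{1+|\nabla y|^2}.$$

*(b) There is a function $J_d(\cdot):(0,\infty)\to(0,\infty)$, depending only on $d$, such that for every $\tau>0$,*
$$n^{3/d}\,\mathcal E_n(\tau n^{1+1/d})\to\frac{\sigma^2\ell}{3\pi}\int_\Omega p\,q^{-3/d}\,J_d\big(a\tau q^{-1/d}\big).$$

*(c) If $\sigma=0$, then, with $K^{-1}$ the inverse of the integral operator of $K$ for the volume measure,*
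$$n^{2+2/d}\,\mathcal E_n\to\mathbb E\Big(\int U\Big)^2\int_\Omega(aK^{-1}y)^2\,p\,q^{-2-2/d}.$$

*Proof.* By Lemma 1, $K$ and $T$ are pseudodifferential operators with principal symbols $a|\xi|^{-d-1}$ and $\frac{\ell}{3\pi}\cdot3(d+1)c_d|\xi|^{-d-3}$. Apply Proposition 3 with $m=d$, and set $J_d(\tau)=3(d+1)c_d\Psi(\tau)$. ∎

The leading error in (a) does not depend on the target. It is the part of the initialization that the data cannot see. Part (b) shows that learning curves for different dataset sizes collapse onto one curve when time is measured in units of $n^{1+1/d}$.

### 4.3 Learning curves for invariant networks

Let a compact group $G\subset O(D)$ preserve $\Omega$ and act freely on it, with $m=\dim(\Omega/G)\ge1$. Let $v(x)$ be the volume of the orbit of $x$. The averaged network $\int_Gf(gx)\,dg$ follows (2) with the kernels $\int_GK(x,gx')\,dg$ and $\int_GT(x,gx')\,dg$.

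**Theorem 3 (Invariant networks).** *See Proposition 3. Let $p$, $q$ and $y\in C^\infty(\Omega)$ be invariant, and let $\gamma=(3+d-m)/m$. The averaged network satisfies*
$$n^{\gamma}\mathcal E_n\to\frac{\sigma^2\ell}{3\pi}J_{d,m}\int_{\Omega/G}p\,(vq)^{-\gamma}.$$
*The same holds for $\mathcal R_n$ with the integrand divided by $1+|\nabla y|^2$.*

*Proof.* Both errors descend to $\Omega/G$, where the densities are $vp$ and $vq$. By Lemma 1, the kernels keep their orders and their symbols are divided by $v$. Apply Proposition 3. ∎

Invariance can also be enforced by giving the network an embedding of $\Omega/G$ as input. Theorem 2 then yields the exponent $3/m$. For a group of positive dimension, averaging is strictly better, because it also smooths the initialization.

### 4.4 Targets with jumps and kinks

Let $S\subset\Omega$ be a finite union of smooth closed hypersurfaces whose pairwise intersections have zero $(d-1)$-volume. A target has *type $k\in\{0,1\}$* if it is bounded, has bounded continuous derivatives up to order $k+1$ off $S$, and is Lipschitz when $k=1$. Let $j_y$ be the jump across $S$ of $y$ (type 0) or of its normal derivative (type 1).

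Class labels with smooth boundaries have type 0. A finite ReLU teacher in general position with respect to $\Omega$ has type 1.

**Theorem 4 (Piecewise smooth targets).** *See Proposition 4. Let $d\ge2$. There is a constant $I_d$, depending only on $d$, such that targets of type 0 satisfy*
$$n^{1/d}\mathcal E_n\to I_d\int_Sj_y^2\,p\,q^{-1/d}.$$
*Targets of type 1 satisfy*
$$n^{3/d}\mathcal E_n\to J_d\left[\frac{\sigma^2\ell}{3\pi}\int_\Omega p\,q^{-3/d}+\frac{\Gamma(\frac d2)}{12\sqrt\pi\,\Gamma(\frac{d+3}2)}\int_Sj_y^2\,p\,q^{-3/d}\right].$$

*Proof.* The error is the sum of a term linear in $f_0$ and a term linear in $y$. Proposition 3 gives the squared norm of the first. Proposition 4 gives that of the second and shows that the cross term is negligible. ∎

The contribution of the target does not depend on the depth, even in the prefactor. Taking $S=\emptyset$ extends the first limit of Theorem 2(a) to $C^2$ targets when $d\ge2$.

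### 4.5 Comparison with optimal datasets

Let $\mathcal E_n^*$ be the infimum, over all sets of $n$ inputs, of the final error averaged over $f_0$. Define
$$\mathcal V^*=\Big(\int_\Omega p^{\frac d{d+3}}\Big)^{\frac{d+3}d},\qquad\underline J_d=\frac{\Gamma(\frac{d+3}2)}{2\pi^2\,\Gamma(\frac d2)\,\Gamma(1+\frac d2)^{3/d}}.$$

**Theorem 5 (Optimal datasets and high dimension).** *See Propositions 5 and 6. Let $y$ be smooth and $\sigma>0$. Every limit point of $n^{3/d}\mathcal E_n^*\big/\big(\frac{\sigma^2\ell}{3\pi}\mathcal V^*\big)$ lies in $[\underline J_d,J_d]$. For $d\ge4$,*
$$1\le\frac{J_d}{\underline J_d}\le\frac{d+3}{d-3}\,(2d+2)^{6/d}.$$
*In particular, $J_d\to e^{3/2}/(2\pi^2)\approx0.227$.*

*Proof.* Theorem 2(a) with $q\propto p^{d/(d+3)}$ bounds the limit points above, and Proposition 5 bounds them below. Proposition 6 bounds the ratio. Stirling's formula gives the limit of $\underline J_d$. ∎

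## 5 Conclusion

Supervised learning with wide ReLU networks obeys laws of the same form as those of quantization: a universal constant, an integral over the manifold, and a power of $n$. The Poisson Green function takes the place of the nearest-neighbor distance. The exponent is set by the intrinsic dimension together with the roughness of the target and of the initialization. Whether such a local description survives feature learning remains open.

## A Notations

**Setting.** We study (2) on a closed connected Riemannian manifold $M$ of dimension $m$, with $s\ge(m+1)/2$, under the following hypothesis.

**(H)** $K$ and $T$ are real positive semidefinite kernels. Their integral operators are classical pseudodifferential operators with principal symbols $a(x)|\xi|^{-2s}$ and $b(x)|\xi|^{-2s-2}$, where $a,b>0$. The operator $K$ is injective.

We use the standard pseudodifferential calculus (Shubin, 2001). The inverse $L=K^{-1}$ is classical, with principal symbol $a^{-1}|\xi|^{2s}$. The reproducing kernel Hilbert space of $K$ is $H=H^s(M)$, with the equivalent inner product $\langle u,v\rangle_H=\langle Lu,v\rangle$. We write $K_x=K(x,\cdot)$, and $H_0$ for the functions in $H$ that vanish on $X$.

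**Conventions.** The geodesic distance is $|x-x'|$, and $\|\cdot\|_r$ is the norm of $H^r(M)$. Constants $C,c$ never depend on $n$, $X$ or the base point. We fix a smooth nonincreasing function $\psi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We also fix $\rho_*\le1/2$, smaller than a quarter of the injectivity radius. For a function $V$ on $\mathbb R^m$, we write $V^{x,\rho}=V(\exp_x^{-1}(\cdot)/\rho)$.

**Scales.** Put $\alpha=s+1-m/2$, so that $3/2\le\alpha<2s$. At a base point $x$, the data spacing is $h=(nq(x))^{-1/m}\asymp n^{-1/m}$. We use the norm
$$\|v\|_{(h)}=h^{-\alpha}\|v\|_{s-1}+h^{-2s}\|v\|_{L^1}.$$

## B Preliminaries

### B.1 The ReLU kernels

The diagonal expansions in the next proof are known; see Bietti and Bach (2021).

**Lemma 1.** *The kernels (1) satisfy (H) on $\Omega$, with $s$ and $a$ as in Section 4.1 and $b=\frac{\ell}{3\pi}\cdot3(d+1)c_d$. The averaged kernels satisfy (H) on $\Omega/G$, with the same $s$ and with coefficients $a/v$ and $b/v$.*

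*Proof.* By (1), $1-\cos\theta_{j+1}$ is an entire function of $\theta_j$ equal to $\theta_j^2/2-\theta_j^3/(3\pi)+O(\theta_j^4)$. Hence $\theta_{j+1}=\theta_j-\theta_j^2/(3\pi)+O(\theta_j^3)$ is analytic on $[0,\pi)$. By induction, $K$ and $T$ are analytic in $\theta_0\in[0,\pi)$, with
$$K=\ell+1-\frac{\ell(\ell+1)}{2\pi}\theta_0+O(\theta_0^2),\qquad T=1-\frac{\theta_0^2}2+\frac\ell{3\pi}\theta_0^3+O(\theta_0^4).$$

The function $\theta_0^2$ is smooth on $\Omega\times\Omega$ and agrees with $|x-x'|^2$ to second order on the diagonal. Up to smooth kernels, $K$ and $T$ are therefore smooth multiples of $\theta_0$ and $\theta_0^3$. In coordinates they expand into homogeneous functions of $x-x'$. Such a kernel defines a classical operator whose principal symbol is the Fourier transform of the leading term (Hsiao and Wendland, 2008, §7.1). Away from the origin, the transforms of $-|z|$ and $|z|^3$ are $c_d|\xi|^{-d-1}$ and $3(d+1)c_d|\xi|^{-d-3}$. This gives the symbols.

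For injectivity, write $1-\theta_j/\pi=\kappa_0(\cos\theta_j)$ and $\cos\theta_{j+1}=\kappa_1(\cos\theta_j)$. Then $\kappa_0(u)=\frac12+\frac1\pi\arcsin u$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. So $K$ is a power series in $x\cdot x'$ with summable nonnegative coefficients, and all even coefficients are positive. If $\langle K\phi,\phi\rangle=0$, then $\phi$ is orthogonal to every even polynomial. These polynomials separate the points of $\Omega$, so $\phi=0$ by the Stone–Weierstrass theorem.

On $\Omega/G$, the averaged operator sends $\phi$ to $K(\phi/v)$, with $\phi/v$ lifted to $\Omega$. It is therefore injective. Take coordinates $(z,t)$ along the base and the fiber, and a cutoff $\chi(t)$ equal to $1$ near $0$. Let $k(z,t;\xi,\eta)$ be the symbol of $K$. Applying $K$ to $\chi(t)\phi(z)$ and setting $t=0$ gives an operator on $\phi$ with symbol
$$(2\pi)^{m-d}\int k(z,0;\xi,\eta)\hat\chi(\eta)\,d\eta .$$
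All moments of $\hat\chi$ of positive order vanish. By Taylor's formula, this symbol equals $k(z,0;\xi,0)$ up to a rapidly decreasing one. The rest of the fiber contributes a smooth kernel. Finally, $(\xi,0)$ has the same length as $\xi$ has in the quotient metric. The same argument applies to $T$. ∎

### B.2 Estimates at small scales

**Lemma 2.** *Let $A$ be classical of order $2r\ge0$, with principal symbol $a_A(x)|\xi|^{2r}$.*

*(i) Off the diagonal, $|A(x,x')|\le C|x-x'|^{-m-2r}$.*

*(ii) As $\rho\to0$, we have $\rho^{2r-m}\langle AV^{x,\rho},V'^{x,\rho}\rangle\to a_A(x)[V,V']_r$. The convergence is uniform in $x$ and over $V,V'$ bounded in $H^r$ and supported in a fixed ball.*

*(iii) Let $\rho\le1$, let $v,v'\in H$ be supported in $B(x,C\rho)$, and let $|\nabla^j\chi|\le C_j\rho^{-j}$ for all $j\ge 0$. Then*
$$|v(x)|\le C\rho^{s-m/2}\|v\|_s,\qquad|\langle[L,\chi]v,v'\rangle|\le C\rho^{-1}\|v\|_{s-1}\|v'\|_s.$$

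*Proof.* Part (i) is the standard kernel bound. Let $k$ be the symbol of $A$ in normal coordinates at $x$, including the volume density. Dilation produces the symbol $\rho^{2r}k(\rho z,\xi/\rho)$, which we split using $\psi(|\xi|)$.

For bounded $z$, the high-frequency part is bounded in $S^{2r}_{1,0}$, and converges there to $(1-\psi)a_A(x)|\xi|^{2r}$. The low-frequency part and its $z$-derivatives are bounded and converge for $\xi\ne0$. Its kernel is therefore bounded and convergent in $C^\infty$. This proves (ii).

It also shows that the dilated commutator $[L,\chi]$ is uniformly bounded from $H^{s-1}$ to $H^{-s}$ on a fixed ball. For $V$ supported in that ball, Poincaré's inequality gives $\|V^{x,\rho}\|_r\asymp\rho^{m/2-r}\|V\|_{H^r}$ for all $r\ge0$. Together with the Sobolev embedding, this proves (iii) for small $\rho$. For $\rho$ bounded below, no dilation is needed. ∎

The next inequality is standard (Wendland and Rieger, 2005).

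**Lemma 3 (Sampling inequality).** *If every point of the support of $v\in H$ is within distance $\rho$ of $X$, then*
$$\|v\|_0^2\le C\rho^{2s}\|v\|_s^2+C\rho^m\sum_i|v(x_i)|^2.$$

*Proof.* We may assume that $\rho$ is small. A partition of unity and a dilation reduce the claim to $\mathbb R^m$ and $\rho=1$, with $[v]_s$ on the right. Tile space by cubes $Q$ of side $4$. Each has an interior point $x_Q$ that lies in $X$ or is a zero of $v$. The Sobolev and Poincaré inequalities give $\|v\|_{L^2(Q)}\le C|v(x_Q)|+C\|\nabla v\|_{H^{s-1}(Q)}$. Summing the squares yields
$$\|v\|_0^2\le C\sum_i|v(x_i)|^2+C[v]_1^2+C[v]_s^2.$$
Conclude with $C|\xi|^2\le\frac12+C'|\xi|^{2s}$. ∎

### B.3 A law of large numbers

**Lemma 4.** *Let $\xi_n(\theta)\ge0$ be random fields on a finite measure space, with $\sup_{n,\theta}\mathbb E\xi_n(\theta)^{5/4}<\infty$. Suppose that, for almost every pair $(\theta,\theta')$, the vector $(\xi_n(\theta),\xi_n(\theta'))$ converges in law to a pair of independent variables $(\xi(\theta),\xi(\theta'))$. Then $\int\xi_n\to\int\mathbb E\xi$ in $L^1(\mathbb P)$.*

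*Proof.* By bounded convergence, the mean of $\int\min(\xi_n,\Lambda)$ tends to $\int\mathbb E\min(\xi,\Lambda)$ and its variance tends to zero. Truncation costs at most $C\Lambda^{-1/4}$ in $L^1(\mathbb P)$. ∎

## C Local universality

### C.1 Representation of the error

Let $\hat\Sigma v=\frac1n\sum_iv(x_i)K_{x_i}$, a nonnegative self-adjoint operator on $H$. Put $u_x^t=e^{-t\hat\Sigma}K_x$. For $t=\infty$, this is the orthogonal projection of $K_x$ onto $H_0$. Since $u_x^t-K_x$ lies in the span of the $K_{x_i}$, we can write
$$\mu_x^t:=Lu_x^t=\delta_x-\sum_iw_i\delta_{x_i},\qquad f_t(x)-y(x)=\langle\mu_x^t,f_0-y\rangle.\tag{3}$$
The second identity follows from (2) when $f_0-y\in H$. It then holds in general, since both sides involve only the values at $x,x_1,\dots,x_n$.

For $\omega\in\mathbb C\setminus\{0\}$ with $|\arg\omega|\le3\pi/4$, define on $H$
$$B(u,v)=\langle Lu,v\rangle+\omega\sum_iu(x_i)\overline{v(x_i)},\qquad|||v|||^2=\|v\|_H^2+|\omega|\sum_i|v(x_i)|^2.$$
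For $\omega=\infty$, we work on $H_0$ and omit the sums. In both cases $|B(v,v)|\ge\cos(3\pi/8)\,|||v|||^2$.

Let $u_\omega$ solve $B(u_\omega,v)=\overline{v(x)}$ for all $v$ in the space. Then $u_\infty=u_x^\infty$, and $u_\omega=(1+n\omega\hat\Sigma)^{-1}K_x$ for finite $\omega$. Cauchy's formula gives
$$u_x^t=\frac1{2\pi i}\int_{\mathcal C}\frac{e^\zeta}{\zeta}\,u_{t/(n\zeta)}\,d\zeta.\tag{4}$$
The contour $\mathcal C$ comes in along $\arg\zeta=-3\pi/4$, follows the unit circle counterclockwise, and leaves along $\arg\zeta=3\pi/4$.

### C.2 Screening

Fix $x$ and $R>0$. Put $\rho_j=2^jR$, and let $N\ge0$ be the first index with $\rho_N\ge\rho_*$. Set $\psi_{-1}=0$, $\psi_N=1$, and $\psi_j=\psi(|\cdot-x|/\rho_j)$ for $0\le j<N$. The functions $\chi_j=\psi_j-\psi_{j-1}$, for $0\le j\le N$, form a partition of unity. Each is supported in $B(x,C\rho_j)$.

**Proposition 1 (Screening).** *There are $\varepsilon,C>0$ with the following property. Suppose that $|\omega|(\varepsilon R)^{2s-m}\ge1$ and*
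$$\operatorname{dist}(x',X)\le\varepsilon\sqrt{R(R+|x-x'|)}\quad\text{for all }x'\in M.\tag{5}$$
*Then $u_j=\chi_ju_\omega$ satisfies, for $0\le r\le s$,*
$$|||u_j|||\le CR^{s-m/2}2^{-j(m+3s)/2},\qquad\|u_j\|_r\le CR^{2s-m/2-r}2^{-j},\qquad\|u_j\|_{L^1}\le CR^{2s}2^{-j}.$$

*Proof.* Until $\varepsilon$ is chosen, constants do not depend on it. Write $\beta_j=|||u_j|||$ and $\varepsilon_j=\varepsilon2^{-j/2}$. By (5), the support of $u_j$ is within $C\varepsilon_j\rho_j$ of $X$. Lemma 3, the condition on $\omega$, interpolation and Cauchy–Schwarz give
$$\|u_j\|_r\le C(\varepsilon_j\rho_j)^{s-r}\beta_j,\qquad\|u_j\|_{L^1}\le C\varepsilon_j^s\rho_j^{s+m/2}\beta_j.\tag{6}$$

Multiplication by $\chi_j$ commutes with the data term of $B$. Therefore
$$B(u_j,u_j)=B(u_\omega,\chi_ju_j)+\sum_k\langle[L,\chi_j]u_k,u_j\rangle .$$
The first term equals $\overline{(\chi_ju_j)(x)}$. It vanishes for $j\ge1$, and has modulus at most $CR^{s-m/2}\beta_0$ for $j=0$.

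If $|j-k|\le2$, Lemma 2(iii) and (6) bound the $k$-th summand by $C\varepsilon\beta_j\beta_k$. If $|j-k|\ge3$, the supports of $\chi_j$ and $\chi_k$ are at distance at least $\max(\rho_j,\rho_k)/4$. Lemma 2(i) and (6) then bound it by
$$C\varepsilon^{2s}\,2^{-|j-k|(s+m/2)}\,2^{-(j+k)s/2}\,\beta_j\beta_k.$$

Let $\beta_*=\max_j2^{j(m+3s)/2}\beta_j$. By the coercivity of $B$,
$$2^{j(m+3s)/2}\beta_j\le CR^{s-m/2}+C\varepsilon\beta_*+C\varepsilon^{2s}\beta_*\sum_k2^{(j-k)(m+3s)/2-|j-k|(s+m/2)-(j+k)s/2}.$$
The exponent in the sum equals $-ks$ for $k\le j$, and is at most $-ks/2$ for $k>j$. The sum is thus bounded uniformly in $j$. Choosing $\varepsilon$ small gives $\beta_*\le CR^{s-m/2}$. The other two bounds follow from (6). ∎

Let $R_x$ be the least $R\ge h$ satisfying (5). If (5) fails for $R=\Lambda h$, then for some $j\ge0$, one of $C2^{jm/2}$ fixed balls of radius $\varepsilon2^{j/2}R/2\le\operatorname{diam}M$ contains no data. Hence, for $\Lambda\ge1$,
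$$\mathbb P(R_x>\Lambda h)\le\sum_jC2^{jm/2}\exp(-c\Lambda^m2^{jm/2})\le Ce^{-c\Lambda^m}.\tag{7}$$

From now on, $t=\tau n^{2s/m}$ with $\tau\in(0,\infty]$ fixed. Proposition 1 applies to the integrand of (4) with $R=R_x+C|\zeta|h$, and $e^\zeta$ decays exponentially on $\mathcal C$. Therefore
$$\|u_x^t\|_{(h)}\le C(R_x/h)^{2s}.\tag{8}$$
By (7), all moments of this quantity are bounded uniformly in $n$ and $x$.

### C.3 The Poisson limit

For $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$, consider the problem
$$[U_\lambda,V]_s+\lambda\sum_{z\in\Pi}U_\lambda(z)\overline{V(z)}=\overline{V(0)}\quad\text{for all }V.\tag{9}$$
Here $U_\lambda$ and $V$ lie in $H^s(\mathbb R^m)$ and are square summable on $\Pi$. For $\lambda=\infty$, we read (9) as Definition 1. Testing the difference of two solutions against itself shows that there is at most one. Put
$$U^\tau=\frac1{2\pi i}\int_{\mathcal C}\frac{e^\zeta}\zeta U_{\tau/\zeta}\,d\zeta,\qquad U^\infty=U,\qquad\Psi(\tau)=\mathbb E[U^\tau]_{s-1}^2.$$

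Let $\bar x_n\to x$ be deterministic points, equipped with converging orthonormal frames. Define
$$S_nV=a(x)h^{2s-m}\,\psi(|\cdot-\bar x_n|/\rho_*)\,V^{\bar x_n,h},\qquad\tau(x)=\tau\,a(x)\,q(x)^{1-2s/m}.$$
By scaling, $\|S_nV\|_{(h)}\le C\|V\|_{H^{s-1}\cap L^1}$.

**Proposition 2 (Local limit).** *Almost surely, the functions $U_\lambda$ exist and are integrable. The datasets can be coupled with $\Pi$ so that the following hold.*

*(i) With probability tending to one, $\exp_{\bar x_n}^{-1}(X)/h$ agrees with $\Pi$ on any fixed ball.*

*(ii) $\|u^t_{\bar x_n}-S_nU^{\tau(x)}\|_{(h)}\to0$ in probability.*

*(iii) We have $(-\Delta)^sU=\delta_0-\sum_{z\in\Pi}W_z\delta_z$ for some weights $W_z$. For $t=\infty$, the weights $w_i$ of the points in any fixed rescaled ball converge in probability to the corresponding $W_z$.*

*For two sequences with distinct limits, this holds jointly with independent Poisson processes.*

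*Proof.* **Coupling.** The rescaled intensity tends to $1$ uniformly on bounded sets. So the rescaled dataset converges there to a Poisson process in total variation, with independent limits at two distinct points. A diagonal argument gives $\Lambda_n\to\infty$ and a coupling with agreement on $B(0,\Lambda_n)$, with probability tending to one.

Let $\mathcal G_n(\Lambda)$ be the event that this agreement holds and $R_{\bar x_n}\le\Lambda h$. By (7), $\liminf_n\mathbb P(\mathcal G_n(\Lambda))\to1$ as $\Lambda\to\infty$. In particular, almost every outcome lies in infinitely many $\mathcal G_n(\Lambda)$ for some $\Lambda$. It therefore suffices to fix $\Lambda$ and an outcome, and to prove existence and convergence along the indices where $\mathcal G_n(\Lambda)$ holds.

**Compactness.** Fix $\lambda$ and put $\omega=\lambda/(a(x)h^{2s-m})$. Apply Proposition 1 with $R$ a large fixed multiple of $h$. For fixed $j$ and large $n$, write $u_j=S_n\tilde u_j$, where $\tilde u_j$ is supported in $B(0,C2^j)$. The norms of $\tilde u_j$ in $H^s$, $L^1$ and $\ell^2(\Pi)$ are at most $C2^{-j}$.

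Along a subsequence, every $\tilde u_j$ converges weakly in $H^s$. By Rellich's theorem, it also converges uniformly and in $H^{s-1}\cap L^1$. Let $\tilde U$ be the sum of the limits. It is integrable and lies in the space of (9). The geometric decay in $j$ gives $\|u_\omega-S_n\tilde U\|_{(h)}\to0$.

**Identification.** Let $V$ be a compactly supported test function for (9). For large $n$, the function $V^{\bar x_n,h}$ is a test function for $B$, so
$$\overline{V(0)}=\sum_jB(u_j,V^{\bar x_n,h}).$$
The $j$-th term has modulus at most $|||u_j|||\cdot Ch^{m/2-s}\le C2^{-j}$. Lemma 2(ii) lets us pass to the limit term by term, and we obtain (9) for $\tilde U$ and $V$. A general test function is the limit of its cutoffs $\psi(|\cdot|/\rho)V$ as $\rho\to\infty$. Thus $\tilde U=U_\lambda$, and by uniqueness the whole sequence converges.

**Conclusion.** For $\lambda=\tau(x)/\zeta$ we have $\omega=t/(n\zeta)$, and the bounds above grow polynomially in $|\zeta|$. Dominated convergence in (4) proves (ii).

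The distribution $(-\Delta)^sU-\delta_0$ annihilates the test functions that vanish on $\Pi$, so it has the form stated in (iii). The termwise limit above gives $\langle Lu_\infty,V^{\bar x_n,h}\rangle\to[U,V]_s$ for every $V\in C_c^\infty$. Taking for $V$ a small bump at a point of $\Pi$ proves the convergence of its weight. ∎

Since $(-\Delta)^sU^\tau=\delta_0$ near the origin, $U^\tau\ne0$ and $\Psi(\tau)>0$.

## D Smooth targets

**Proposition 3.** *Assume (H) and $y\in C^\infty(M)$. The following limits hold in $L^1(\mathbb P)$.*

*(i) For $\tau\in(0,\infty]$, the constant $\Psi(\tau)$ is finite, and*
$$n^{2\alpha/m}\mathcal E_n(\tau n^{2s/m})\to\sigma^2\int_Mb\,p\,q^{-2\alpha/m}\,\Psi\big(\tau aq^{1-2s/m}\big).$$

*(ii) $\displaystyle n^{2\alpha/m}\mathcal R_n\to\sigma^2\Psi(\infty)\int_M\frac{b\,p\,q^{-2\alpha/m}}{1+|\nabla y|^2}$.*

*(iii) We have $0<\mathbb E(\int U)^2<\infty$. If $\sigma=0$, then*
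$$n^{4s/m}\mathcal E_n\to\mathbb E\Big(\int U\Big)^2\int_M(aLy)^2p\,q^{-4s/m}.$$

*Proof.* By (3), the error $e=f_t-y$ equals $e_0-e_y$, where
$$e_0(x)=\langle\mu_x^t,f_0\rangle,\qquad e_y(x)=\langle\mu_x^t,y\rangle=\int u_x^t\,Ly.$$
Given $X$, the field $e_0$ is centered Gaussian with covariance $\sigma^2\langle Au_x^t,u_{x'}^t\rangle$, where $A=LTL$. This operator has principal symbol $ba^{-2}|\xi|^{2s-2}$, so $|\langle Av,v'\rangle|\le C\|v\|_{s-1}\|v'\|_{s-1}$. By (8), all moments of $h^{-\alpha}e_0(x)$ and $h^{-2s}e_y(x)$ are uniformly bounded.

**(i)** Approximate $U^{\tau(x)}$ in $H^{s-1}\cap L^1$ by compactly supported functions. Proposition 2 and Lemma 2(ii) give
$$h^{-2\alpha}\langle Au_x^t,u_x^t\rangle\to b(x)[U^{\tau(x)}]_{s-1}^2\quad\text{in probability}.$$
Fatou's lemma shows that $\Psi$ is finite.

For $x\ne x'$, Lemma 2(i) bounds the pairing of the two rescaled approximations by $C$ times the product of their $L^1$ norms. This is $O(h^{4s})=o(h^{2\alpha})$. Hence the normalized conditional covariance tends to zero in probability.

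The term $e_y$ is negligible because $2s>\alpha$. So $h^{-\alpha}e(x)$ converges in law to $\sigma\sqrt{b(x)}\,[U^{\tau(x)}]_{s-1}$ times an independent standard normal. The convergence is joint at distinct points, with independent limits. Lemma 4 proves (i).

**(ii)** Let $t=\infty$ and $h_X=\sup_{x'}\operatorname{dist}(x',X)$. A union bound gives $h_X=O_{\mathbb P}(h\log n)$. We first show that
$$\sup_{|x'-x|\le h^{5/4}}|e(x')-e(x)|=o_{\mathbb P}(h^\alpha).\tag{10}$$

For $v\in H_0$, the Sobolev embedding, Lemma 3 and interpolation give
$$\|v\|_{C^{1/2}}\le C\|v\|_{(m+1)/2}\le Ch_X^{\alpha-3/2}\|v\|_H,\qquad\|v\|_{s-1}\le Ch_X\|v\|_H.$$
Take $v=u^\infty_{x'}-u^\infty_{x''}$, for which $\|v\|_H^2=v(x')-v(x'')$. We obtain $\|v\|_{s-1}\le Ch_X^{\alpha-1/2}|x'-x''|^{1/2}$. This bounds the conditional standard deviation of $e_0(x')-e_0(x'')$, up to a constant. By Dudley's entropy bound, the conditional expected oscillation of $e_0$ on the ball in (10) is at most $Ch_X^{\alpha-1/2}h^{5/8}$. Proposition 1 with $R=h_X/\varepsilon$ also gives $\sup|e_y|\le Ch_X^{2s}$. This proves (10).

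The infimum defining $\mathcal R_n$ at $x$ is at most $e(x)^2$. We may therefore restrict it to $x'=\exp_xz$ with $|z|\le|e(x)|=O_{\mathbb P}(h^\alpha)$. Since $\alpha\ge3/2$, (10) and Taylor's formula show that it equals
$$\min_z\big[|z|^2+(e(x)+\nabla y(x)\cdot z)^2\big]+o_{\mathbb P}(h^{2\alpha})=\frac{e(x)^2}{1+|\nabla y(x)|^2}+o_{\mathbb P}(h^{2\alpha}).$$
Lemma 4 proves (ii).

**(iii)** The $L^1$ part of Proposition 2(ii) gives $h^{-2s}e_y(x)\to a(x)Ly(x)\int U$. Lemma 4 yields the limit, and Fatou's lemma yields its finiteness.

For positivity, choose $y$ with $Ly=1$. Divide a coordinate cube into between $2n$ and $Cn$ equal cubes. At least $n$ of them have no data in their interior. The sum $v$ of congruent bumps of height one on these cubes satisfies $v\in H_0$, $\int v\ge c$ and $\|v\|_H\le Cn^{s/m}$.

The function $e_y$ is the orthogonal projection of $y$ onto $H_0$. Hence $c\le\langle y,v\rangle_H\le\|e_y\|_H\|v\|_H$, and $\|e_y\|_H^2=\int e_y\le C\|e_y\|_0$. This gives $\mathcal E_n\ge cn^{-4s/m}$ for every dataset. ∎

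## E Piecewise smooth targets

In this section, $m=d\ge2$, $2s=d+1$ and $t=\infty$.

**Lemma 5 (Decay of the weights).** *The variable*
$$Z_x=\|u_x^\infty\|_{(h)}+\sum_i|w_i|\,(1+|x_i-x|/h)^2$$
*satisfies $\mathbb EZ_x^{5/2}\le C$ for all $x$ and all large $n$.*

*Proof.* Let $\delta_i$ be the minimum of $h$, $|x_i-x|$ and the distance from $x_i$ to the other inputs. For $\rho\ge h$, let $I(\rho)=\{i:|x_i-x|\le\rho\}$.

Given $x_i$, another input lies within $\eta h$ of it with probability at most $C\eta^d$. Since $7/4<d$, this and a direct integration of $|x_i-x|^{-7/4}$ give
$$\mathbb E\sum_{i\in I(\rho)}(h/\delta_i)^{7/4}\le C(\rho/h)^d.$$
All moments of $|I(\rho)|/(\rho/h)^d$ are bounded. Hölder's inequality, applied to the sum and then to the expectation, bounds $\sum_{I(\rho)}h/\delta_i$ by $C(\rho/h)^d$ in $L^{3/2}(\mathbb P)$. Summing over dyadic $\rho$ shows that
$$Q=\sup_{\rho\ge h}\,(h/\rho)^{d+1/4}\sum_{i\in I(\rho)}h/\delta_i\quad\text{satisfies}\quad\mathbb EQ^{3/2}\le C.$$

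Use the partition of Proposition 1 with $R=R_x$. Let $I_j=\{i:x_i\in\operatorname{supp}\chi_j\}$ and
$$\phi_j=\sum_{i\in I_j}\operatorname{sgn}(w_i)\,\psi(8|\cdot-x_i|/\delta_i).$$
The bumps have disjoint supports and vanish at $x$. Thus $\sum_{I_j}|w_i|=|\langle Lu_x^\infty,\phi_j\rangle|$ and $\|\phi_j\|_{L^1}\le C\rho_j^d$. Moreover,
$$\|\phi_j\|_s^2\le C\sum_{i\in I_j}\delta_i^{-1}\le Ch^{-1}Q\,(\rho_j/h)^{d+1/4}.$$
For fractional $s$, the first inequality holds because each pair of points in the Slobodeckij double integral meets at most two bumps.

Now write $u_x^\infty=\sum_ku_k$. For $k\ge j-3$, use Cauchy–Schwarz in $H$. For $k\le j-4$, the supports of $u_k$ and $\phi_j$ are at distance at least $\rho_j/8$, so Lemma 2(i) applies. Proposition 1 gives
$$\sum_{i\in I_j}|w_i|\le CR^{1/2}2^{-j(d+3s)/2}\|\phi_j\|_s+C2^{-2sj}\le C(1+\sqrt Q)(R/h)^d\,2^{-17j/8},$$
where we used $s\ge3/2$. Multiply by $(1+C\rho_j/h)^2$ and sum over $j$. Since $\sqrt Q$ is bounded in $L^3(\mathbb P)$, the claim follows from (7), (8) and Hölder's inequality. ∎

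By Fatou's lemma, $\sum_z|W_z|(1+|z|)^2<\infty$ almost surely. With the convention $r_+^0=\mathbf 1_{r>0}$, we can therefore define
$$Y_k(r)=r_+^k-\sum_{z\in\Pi}W_z\,(r+z_1)_+^k,\qquad I_{d,k}=\int_{\mathbb R}\mathbb EY_k(r)^2\,dr.$$
The constant $I_d$ of Theorem 4 is $I_{d,0}$.

**Proposition 4.** *Let $y$ have type $k$, and let $e_y(x)=\langle\mu_x^\infty,y\rangle$. Then $0<I_{d,k}<\infty$ and, in $L^1(\mathbb P)$,*
$$n^{\frac{2k+1}d}\int e_y^2\,p\to I_{d,k}\int_Sj_y^2\,p\,q^{-\frac{2k+1}d},\qquad n^{\frac{2k+1}d}\int|e_0e_y|\,p\to0.$$
*Moreover, $I_{d,1}=J_d\,\Gamma(\frac d2)\big/\big(12\sqrt\pi\,\Gamma(\frac{d+3}2)\big)$.*

*Proof.* **A uniform bound.** Let $x\notin S$ and $\delta(x)=\operatorname{dist}(x,S)$. Let $P$ be the Taylor polynomial of degree $k$ of $y$ at $x$, in normal coordinates, multiplied by $\psi(|\cdot-x|/\rho_*)$. Then
$$|y-P|(x')\le C|x'-x|^{k+1}+C|x'-x|^k\,\mathbf 1_{|x'-x|\ge\delta(x)}.$$
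Also $|\langle\mu_x^\infty,P\rangle|=|\int u_x^\infty LP|\le Ch^{2s}Z_x$. Therefore
$$|e_y(x)|\le CZ_x\,h^k\Big(h+\frac1{1+\delta(x)/h}\Big).\tag{11}$$

**The limit near $S$.** Let $x$ lie on exactly one of the hypersurfaces, with unit normal $\nu$. Put $\bar x_n=\exp_x(rh\nu)$ with $r\ne0$, and take $\nu$ as the first vector of the limiting frame. Let $P$ now be built from the one-sided Taylor polynomial at $x$, on the side opposite to $\nu$. For $z_1\ne-r$,
$$h^{-k}(y-P)(\exp_{\bar x_n}(hz))\to j_y(x)\,(r+z_1)_+^k.$$
We also have the global bound $|y-P|(x')\le C|x'-x|^k$.

Proposition 2(iii) handles the weights in any fixed rescaled ball, and Lemma 5 makes the remaining sum uniformly small. The contribution of $P$ to $e_y$ is $O_{\mathbb P}(h^{2s})$. Thus $h^{-k}e_y(\bar x_n)\to j_y(x)Y_k(r)$ in probability, with independent limits for distinct $x$.

Applying Fatou's lemma to (11), for any target with a nonzero jump, gives $\mathbb EY_k(r)^2\le C(1+|r|)^{-2}$. So $I_{d,k}<\infty$. The $(k+1)$-th derivative of $Y_k$ has a unit atom at $0$, so $I_{d,k}>0$.

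**Integration.** Let $S'\subset S$ be compact and avoid the intersections. Consider the tube $\{\exp_x(rh\nu):x\in S',\ |r|\le\Lambda\}$, whose volume element is $(1+o(1))\,h\,dr\,dx$. By Lemmas 4 and 5, its contribution to $n^{(2k+1)/d}\int e_y^2p$ converges to
$$\int_{-\Lambda}^\Lambda\mathbb EY_k(r)^2\,dr\int_{S'}j_y^2\,p\,q^{-(2k+1)/d}.$$
The complement of the tube is covered by $\{\delta\ge c\Lambda h\}$ and a set of volume at most $C\Lambda h\,|S\setminus S'|$. Since $\operatorname{vol}\{\delta\le\rho\}\le C\rho$, the bound (11) shows that its expected normalized contribution is at most $C(h+\Lambda^{-1}+\Lambda|S\setminus S'|)$. Let $n\to\infty$, then $|S\setminus S'|\to0$, then $\Lambda\to\infty$.

**The cross term.** Fix $\eta>0$. We have $\mathbb E\int_{\delta\le\eta}e_0^2\le C\eta h^3$, and (11) gives $\mathbb E\int_{\delta>\eta}e_y^2\le C_\eta h^{2k+2}$. Cauchy–Schwarz on the two regions yields
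$$\mathbb E\int|e_0e_y|\le C\sqrt\eta\,h^{k+2}+C_\eta h^{k+5/2}.$$
Since $k\le1$ and $\eta$ is arbitrary, this is $o(h^{2k+1})$.

**The constant.** We have $Y_1''=\delta_0-\sum_zW_z\delta_{-z_1}$. Hence $|\hat Y_1(\xi)|=|\xi|^{2s-2}|\hat U(\xi,0,\dots,0)|$. Let $F=\int_0^\infty\xi^{2d-2}\,\mathbb E|\hat U(\xi,0,\dots,0)|^2d\xi$. Plancherel's theorem and the isotropy of $\Pi$ give $I_{d,1}=F/\pi$ and $\Psi(\infty)=(2\pi)^{-d}|\mathbb S^{d-1}|F$. The formula follows from
$$(2\pi)^{-d}|\mathbb S^{d-1}|\,c_d=\frac{2\,\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2)}.\tag{12}$$
∎

## F Optimal datasets and high dimension

Let $A_d=|\mathbb S^{d-1}|/(d(2\pi)^d)$. By (12),
$$\underline J_d=3(d+1)c_d\cdot\tfrac d3A_d^{1+3/d}.\tag{13}$$
The first bound is the classical eigenvalue-tail argument (Ritter, 2000).

**Proposition 5.** *We have $\liminf_nn^{3/d}\mathcal E_n^*\ge\frac{\sigma^2\ell}{3\pi}\underline J_d\mathcal V^*$.*

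*Proof.* For fixed inputs, $f_\infty-f_0$ lies in a fixed space of dimension $n$. Project $f_0-y$ onto its orthogonal complement in $L^2(p)$. Since $f_0$ is centered, Ky Fan's principle gives $\mathcal E_n^*\ge\sigma^2\sum_{j>n}t_j$, where the $t_j$ are the decreasing eigenvalues of $T^{1/2}pT^{1/2}$. Weyl's law states that
$$\#\{t_j>\lambda\}\sim A_d\,\lambda^{-d/(d+3)}\int(bp)^{d/(d+3)}\quad\text{as }\lambda\to0 .$$
It extends from smooth to continuous $p$ by monotonicity. Thus $\sum_{j>n}t_j\sim\frac d3A_d^{1+3/d}\,b\,\mathcal V^*n^{-3/d}$, and (13) concludes. ∎

**Proposition 6.** *For $d\ge4$, we have $J_d\le\frac{d+3}{d-3}(2d+2)^{6/d}\underline J_d$.*

*Proof.* We may compute $\Psi(\infty)$ in any model satisfying (H). Take the unit flat torus with $p=q=1$, $y=0$, $\sigma=1$, $K=(1-\Delta)^{-s}$ and $T=K^{1+1/s}$. By Proposition 3, $n^{3/d}\mathbb E\mathcal E_n\to\Psi(\infty)$.

**Reduction to eigenvalues.** Let $\Sigma=\mathbb E\hat\Sigma=\int K_x\otimes K_x\,dx$, which is $K$ acting on $H$. Let $P_0$ be the projection onto $H_0$. Let $\nu_j$ be the eigenvalues of $P_0\Sigma P_0$ on $H_0$, with orthonormal eigenvectors $\varphi_j$. Since $u_x^\infty=P_0K_x$, Jensen's inequality gives
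$$\mathbb E[\mathcal E_n\mid X]=\operatorname{tr}(\Sigma^{1/s}P_0\Sigma P_0)=\sum_j\nu_j\langle\Sigma^{1/s}\varphi_j,\varphi_j\rangle_H\le\sum_j\nu_j^{1+1/s}.$$

**Counting.** Let $N(\lambda)$ count the eigenvalues of $\Sigma$ above $\lambda$. By the min-max principle, $\#\{\nu_j>\lambda\}\le N(\lambda)$. For a second bound we use the effective dimension of Caponnetto and De Vito (2007). Put
$$\mathcal N(\lambda)=\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big),\qquad D_\lambda=(\Sigma+\lambda)^{-1/2}(\Sigma-\hat\Sigma)(\Sigma+\lambda)^{-1/2}.$$
By translation invariance, $\|(\Sigma+\lambda)^{-1/2}K_x\|_H^2=\mathcal N(\lambda)$ for every $x$. Independence then gives $\mathbb E\|D_\lambda\|_{\mathrm{HS}}^2\le\mathcal N(\lambda)^2/n$.

If $v$ lies in the span of the $\varphi_j$ with $\nu_j>\lambda$, then $\hat\Sigma v=0$ and $\langle\Sigma v,v\rangle_H\ge\frac12\langle(\Sigma+\lambda)v,v\rangle_H$. So $D_\lambda$ has at least $\#\{\nu_j>\lambda\}$ eigenvalues that are at least $1/2$. Therefore
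$$\mathbb E\,\#\{\nu_j>\lambda\}\le\min\big(N(\lambda),\,4\mathcal N(\lambda)^2/n\big).\tag{14}$$

**Integration.** Put $\beta=d/(d+1)$. Counting lattice points gives $N(\lambda)\sim A_d\lambda^{-\beta}$ as $\lambda\to0$. Hence
$$\mathcal N(\lambda)=\int_0^\infty\frac{\lambda N(r)}{(\lambda+r)^2}\,dr\sim\Gamma(1-\beta)\Gamma(1+\beta)\,A_d\lambda^{-\beta}.$$
The product of Gamma functions is at most $d+1$, because $\Gamma\le1$ on $[1,2]$. Both $N$ and $\mathcal N$ are at most $C\lambda^{-\beta}$ for all $\lambda>0$.

Integrate (14) against $d(\lambda^{1+1/s})$ and substitute $r=A_d\lambda^{-\beta}/n$. Since $d>3$, dominated convergence gives
$$\Psi(\infty)\le A_d^{1+3/d}\,\frac{d+3}d\int_0^\infty\min\big(r,(2d+2)^2r^2\big)\,r^{-2-3/d}\,dr=\frac d3A_d^{1+3/d}\cdot\frac{d+3}{d-3}(2d+2)^{6/d}.$$
Multiply by $3(d+1)c_d$ and use (13). ∎

## G Limitations

**Model.** The width tends to infinity before the dataset size does, so the results do not cover feature learning. Labels are noiseless and the loss is quadratic.

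**Asymptotic regime.** The dimension is fixed as $n\to\infty$, and we give no rate of convergence to the equivalents.

**Constants.** For $d\ge2$, we characterize $J_d$ and find its limit, but we have no closed form. For optimal datasets we determine the exponent in every dimension, and the prefactor only up to the factor $J_d/\underline J_d=1+O(\log d/d)$.
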